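# A PARALLEL ALGORITHM FOR BILEVEL SYSTEMS OF LIPSCHITZ PSEUDOMONOTONE VARIATIONAL INEQUALITIES USING O(1/ε) COMMUNICATION ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a strongly monotone Lipschitz variational inequality over the nonempty common solution set of $N$ variational inequalities whose operators are pseudomonotone on a Hilbert space. We give a parallel algorithm that converges strongly when these operators are merely norm continuous. If they are Lipschitz, all lower-level dual gaps and residuals are $O(1/n)$ after $n$ communication rounds, with constants that do not involve $N$. The local work per round grows polynomially. Under an additional Lipschitz error bound, the distance to the solution is also $O(1/n)$. For $N\ge2$, these dimension-free rates are optimal among linear span methods, even with unlimited local work.

2020 *Mathematics Subject Classification.* 47H05, 47J25, 65K15, 65Y05.

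*Key words and phrases.* Bilevel system of variational inequalities, pseudomonotone operator, parallel algorithm, strong convergence, communication complexity.

## 1. INTRODUCTION

Let $\mathbb H$ be a real Hilbert space, let $C\subset\mathbb H$ be nonempty, closed and convex, and put $I=\{1,\dots,N\}$. Given operators $A_i,B:\mathbb H\to\mathbb H$, we study the bilevel system

$$\text{find } x^*\in\Omega:=\bigcap_{i\in I}S_i\ \text{ such that }\ \langle B(x^*),y-x^*\rangle\ge0\quad\forall y\in\Omega,\tag{1.1}$$

where

$$S_i=\{x\in C:\ \langle A_i(x),y-x\rangle\ge0\ \ \forall y\in C\}.\tag{1.2}$$

For $N=1$ this is the bilevel variational inequality treated in [2, 3]. For $B=0$ it is the common solution problem of [7].

Dinh, Suleiman and Ali [11] introduced (1.1) and solved it by the scheme

$$\begin{cases}y_n^i=P_C(x_n-\rho_n^iA_i(x_n)),\quad v_n^i=P_{H_n^i}(x_n-\rho_n^iA_i(y_n^i)),\\ z_n=\sum_i\alpha_n^iv_n^i,\quad x_{n+1}=\gamma_nx_n+(1-\gamma_n)z_n-\delta_n\mu B(z_n),\end{cases}\tag{1.3}$$

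in which $H_n^i$ is a half-space containing $C$. Their Theorem 3.3 gives strong convergence, without a rate, when $B$ is strongly monotone and Lipschitz and each $A_i$ is pseudomonotone and Lipschitz on $\mathbb H$ and satisfies

$$x_n\rightharpoonup \bar x,\ y_n\rightharpoonup\bar y\ \Longrightarrow\ \limsup_n\langle A_i(x_n),y-y_n\rangle\le\langle A_i(\bar x),y-\bar y\rangle.\tag{1.4}$$

In infinite dimension, (1.4) excludes even the identity: take $\{x_n\}$ orthonormal, $y_n=-x_n$ and $y=0$.

Other methods for the pseudomonotone case with $N=1$, some with adaptive step sizes, appear in [20, 21]. Their conclusions are also asymptotic. Estimates at both levels were obtained by Samadi and Yousefian [19], Marques Alves, Chen and Fukuda [1], Cortild, Marschner and Staudigl [9], and Boţ, Chenchene, Csetnek and Hulett [5]. These concern a single *monotone* lower-level problem. A system cannot be reduced to that case by adding its operators, since the sum may have other solutions and need not be pseudomonotone.

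We regard $A_i$ as held by processor $i$. A *round* consists of local computations followed by one exchange with a coordinator. Thus one iteration of (1.3) is one round. We keep the assumptions of [11] on $B$, the pseudomonotonicity of the $A_i$ on $\mathbb H$, and $\Omega\neq\emptyset$, and we prove the following.

1. A new algorithm converges strongly for norm continuous $A_i$. Neither (1.4) nor Lipschitz continuity is needed. The upper-level dual inequality holds up to $O(n^{-p-2})$ after $n$ rounds, where the integer $p\ge1$ is a parameter.
2. For Lipschitz $A_i$, the lower-level dual gaps are $O(1/n)$. So are the residuals if $p\ge2$. The constants involve neither $N$ nor the dimension.
3. If, in addition, an error bound of order $q\ge1$ holds and $p\ge4$, then $\|x_n-x^*\|=O(n^{-1/(2q-1)})$.
4. For $N\geq2$, no linear span method has a better dimension-free order in item 2, or in item 3 with $q=1$. By comparison, the worst-case residual of (1.3) is at least of order $n^{-1/2}$.

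The price is local work: $n$ rounds use $O(n^{4p})$ evaluations of each $A_i$. We do not claim that this exponent is optimal. For a single monotone operator, the extragradient methods cited above need fewer evaluations.

The construction borrows several ideas. The coordinator performs an outer approximation step [12, 13], using one half-space per operator as in [7]. Accumulated disagreements act as multipliers, as in primal-dual methods [8]. Replacing communication by inner steps is the idea behind communication sliding [18]. Inner procedures that either make progress or certify approximate stationarity go back to Goldstein [15] and, for variational inequalities, Konnov [16]. Our contribution is to obtain the accelerated rate for pseudomonotone operators. These have no firmly nonexpansive resolvent in general, and their points of small residual cannot safely be averaged.

Section 2 collects the tools. Section 3 contains the algorithm and the main theorem. Section 4 gives the lower bounds.

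## 2. PRELIMINARIES

We write $P_C$ for the metric projection onto $C$. We use the identity

$$\|(1-\theta)x+\theta y\|^2=(1-\theta)\|x\|^2+\theta\|y\|^2-\theta(1-\theta)\|x-y\|^2.\tag{2.1}$$

**Lemma 2.1** ([14]). *The map $P_C$ is nonexpansive. A point $z\in C$ equals $P_C(x)$ if and only if $\langle x-z,y-z\rangle\le0$ for all $y\in C$.*

**Definition 2.2.** An operator $A:\mathbb H\to\mathbb H$ is

- (a) *$\beta$-strongly monotone* if $\langle A(x)-A(y),x-y\rangle\ge\beta\|x-y\|^2$ for all $x,y\in\mathbb H$;
- (b) *pseudomonotone* if $\langle A(x),y-x\rangle\ge0$ implies $\langle A(y),y-x\rangle\ge0$ for all $x,y\in\mathbb H$.

**Lemma 2.3** (Minty's lemma; see [10]). *If $A_i$ is continuous and pseudomonotone, then*

$$S_i=\{x\in C:\ \langle A_i(y),x-y\rangle\le0\ \ \forall y\in C\}.$$

*In particular, $S_i$ is closed and convex.*

When $A_i$ is $\gamma$-Lipschitz, define the *residual* $r_i$ by

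$$Q_i(x)=P_C\Big(x-\frac1{2\gamma}A_i(x)\Big),\qquad r_i(x)=\|x-Q_i(x)\|.$$

**Lemma 2.4.** *The map $Q_i$ is $\frac32$-Lipschitz and its fixed point set is $S_i$. The function $r_i$ is $3$-Lipschitz, and*

$$\gamma\, r_i(u)^2\le\langle A_i(Q_i(u)),u-Q_i(u)\rangle\qquad\forall u\in C.$$

*Proof.* The first three assertions follow from Lemma 2.1. For $u\in C$, that lemma also gives $\langle A_i(u),u-Q_i(u)\rangle\ge2\gamma r_i(u)^2$. Replacing $A_i(u)$ by $A_i(Q_i(u))$ changes the left side by at most $\gamma r_i(u)^2$. ∎

## 3. MAIN RESULTS

Throughout this section we assume (H1) and (H2) below. We assume (H3) only where it is stated.

**Condition H**

- (H1) $B$ is $\beta$-strongly monotone and $L$-Lipschitz on $\mathbb H$, with $0<\beta\le L$.
- (H2) Each $A_i$ is pseudomonotone and norm continuous on $\mathbb H$, and $\Omega\ne\emptyset$.
- (H3) Each $A_i$ is $\gamma$-Lipschitz on $\mathbb H$, with $\gamma>0$.

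By Lemma 2.3, $\Omega$ is closed and convex. Hence (1.1) has a unique solution $x^*$.

Fix $\rho>0$. Processor $i$ uses the following routine.

**Procedure F** (input: $v\in\mathbb H$ and an integer $m\ge4$; the output is denoted by $F_i(v,m)$).

**(F1)** Put $y_0=P_C(v)$ and compute

$$y_{j+1}=P_C(y_j-\rho m^{-2}g_j),\qquad j=0,\dots,m^2-1,$$

where $g_j=A_i(y_j)/\|A_i(y_j)\|$, with $g_j=0$ if $A_i(y_j)=0$.

**(F2)** If $\|y_j-v\|\le2\rho/m$ for all $0\le j\le m^2$, return the current $v$. Otherwise take the first $j$ for which this fails, replace $v$ by $(v+y_j)/2$, and go to (F1). We call this a *restart*.

**Algorithm 1** (Parallel algorithm with local steps).

**Initialization.** Choose $x_0\in\mathbb H$ and an integer $p\ge1$, and put $a=p+2$. Choose a positive integer $t_0$ with $(1+1/t_0)^a\le1+\beta^2/(4L^2)$. For $n\geq1$ let

$$t_n=t_0+n,\qquad m_n=t_n^p,\qquad\lambda_n=t_n^a-t_{n-1}^a,\qquad\Gamma_n=\sum_{k=1}^n\lambda_k=t_n^a-t_0^a.$$

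Set $z_0=x_0$ and $e_0^i=0$ for $i\in I$. Round $n\ge1$ consists of three steps.

**Step 1** (in parallel for $i\in I$). Put $w_n^i=z_{n-1}+e_{n-1}^i/\lambda_n$ and $b_0=z_{n-1}$. For $l=1,\dots,m_n$ compute

$$v_l=F_i(b_{l-1},m_n),\qquad b_l=\Big(1-\frac1{m_n}\Big)v_l+\frac1{m_n}w_n^i.$$

Let $u_n^i$ be the mean of $v_1,\dots,v_{m_n}$, let $b_n^i=b_{m_n}$, and let $c_n^i$ be the total number of restarts in these calls. Send the coordinator the set $T_n^i$ of all $y\in\mathbb H$ satisfying

$$2\langle w_n^i-u_n^i,y-u_n^i\rangle+\|b_n^i-y\|^2-\|z_{n-1}-y\|^2+\frac{c_n^i\rho^2}{2m_n^2}\le\frac{\|w_n^i-u_n^i\|^2}{m_n}.\tag{3.1}$$

**Step 2.** With $T_n=\bigcap_{i\in I}T_n^i$ and $\tau_n=\lambda_n/(\beta t_{n-1}^a)$, compute and broadcast

$$z_n=P_{T_n}\big(z_{n-1}-\tau_nB(z_{n-1})\big).$$

**Step 3.** Update

$$e_n^i=e_{n-1}^i+\lambda_n(z_n-u_n^i),\qquad x_n=x_{n-1}+\frac{\lambda_n}{\Gamma_n}(z_n-x_{n-1}).$$

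**Remark 3.1.** Inequality (3.1) is affine in $y$. Each processor therefore sends one vector and one number per round, and Step 2 reduces to a quadratic program in $N$ variables. No constant of the operators $A_i$ is used.

The choice of $t_0$ gives $t_0\ge4a$, so $m_n\ge4$. We also have

$$t_n^a\le\tfrac54t_{n-1}^a,\qquad at_{n-1}^{a-1}\le\lambda_n\le at_n^{a-1},\qquad\Gamma_n\ge nt_n^{a-1}.\tag{3.2}$$

Put $\bar u_n^i=\Gamma_n^{-1}\sum_{k=1}^n\lambda_ku_k^i$. By Step 3,

$$x_n=\frac1{\Gamma_n}\sum_{k=1}^n\lambda_kz_k,\qquad x_n-\bar u_n^i=\frac{e_n^i}{\Gamma_n}.\tag{3.3}$$

The first lemma shows that the output of Procedure F approximately satisfies the inequalities of Lemma 2.3. These inequalities are affine in the output, so they survive averaging. Write

$$\omega_i(y,r)=\sup\{\|A_i(y')-A_i(y)\|:\ \|y'-y\|\le r\}\in[0,\infty].$$

By continuity, $\omega_i(y,r)\to0$ as $r\to0$ for each fixed $y$.

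**Lemma 3.2.** *Procedure F stops after a finite number $c$ of restarts. Its output $\hat v=F_i(v,m)$ has the following properties.*

*(a) $\|\hat v-x\|^2\le\|v-x\|^2-c\rho^2/(2m^2)$ for all $x\in S_i$.*

*(b) $\operatorname{dist}(\hat v,C)\le2\rho/m$. Moreover, for $y\in C$ and $W\ge\|\hat v-y\|+\rho$,*

$$\langle A_i(y),\hat v-y\rangle\le2W\,\omega_i\Big(y,\frac{2W}m\Big)+\frac{4W}m\|A_i(y)\|.$$

*Proof.* In any pass through (F1), every $y\in C$ satisfies $\|y_0-y\|\le\|v-y\|$ and

$$\|y_{j+1}-y\|^2\le\|y_j-y\|^2-\frac{2\rho}{m^2}\langle g_j,y_j-y\rangle+\frac{\rho^2}{m^4}.\tag{3.4}$$

Let $x\in S_i$. Lemma 2.3 gives $\langle g_j,y_j-x\rangle\ge0$, so $\|y_j-x\|^2\le\|v-x\|^2+\rho^2/m^2$ for $j\le m^2$. At a restart, (2.1) yields

$$\Big\|\frac{v+y_j}2-x\Big\|^2\le\|v-x\|^2+\frac{\rho^2}{2m^2}-\frac14\|v-y_j\|^2\le\|v-x\|^2-\frac{\rho^2}{2m^2}.$$

Since $S_i\neq\emptyset$, this proves termination and (a).

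Now consider the last pass. All $y_j$ lie in $C$ and within $2\rho/m$ of $\hat v$, which gives the distance bound. For $y\in C$ we have

$$\|\hat v-y\|^2-\|y_{m^2}-y\|^2\le2\langle\hat v-y,\hat v-y_{m^2}\rangle\le\frac{4\rho}m\|\hat v-y\|.$$

Summing (3.4) and dividing by $2\rho$, we obtain

$$\frac1{m^2}\sum_{j<m^2}\langle g_j,y_j-y\rangle\le\frac{2\|\hat v-y\|}m+\frac\rho{2m^2}\le\frac{2W}m.$$

Choose $j$ with $\langle g_j,y_j-y\rangle\le2W/m$, and set $y'=y+(2W/m)g_j$. Then $\langle A_i(y_j),y'-y_j\rangle\ge0$, including when $A_i(y_j)=0$. Pseudomonotonicity gives $\langle A_i(y'),y_j-y'\rangle\le0$. Consequently,

$$\langle A_i(y),\hat v-y\rangle\le\langle A_i(y)-A_i(y'),y_j-y'\rangle+\langle A_i(y),(\hat v-y_j)+(y'-y)\rangle.$$

Here $\|\hat v-y_j\|+\|y'-y\|\le4W/m$, and $\|y_j-y'\|\le W+4W/m\le2W$. This proves (b). ∎

**Lemma 3.3.** *We have $S_i\subset T_n^i$ for all $i$ and $n$. Hence $\Omega\subset T_n$, and Algorithm 1 is well defined.*

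*Proof.* Fix $x\in S_i$ and write $m,w,u$ for $m_n,w_n^i,u_n^i$. Let $c(l)$ be the number of restarts in the $l$-th call. By (2.1) and Lemma 3.2(a),

$$\|b_l-x\|^2\le\|b_{l-1}-x\|^2-\frac{c(l)\rho^2}{2m^2}-\frac1m\Big[\|v_l-x\|^2+\Big(1-\frac1m\Big)\|w-v_l\|^2-\|w-x\|^2\Big].$$

The bracket is convex in $v_l$. Its value at the mean $u$ is $2\langle w-u,x-u\rangle-\|w-u\|^2/m$. Summing over $l$ and applying Jensen's inequality gives (3.1) with $y=x$. ∎

For the upper level, put $\Delta_n=z_n-z_{n-1}$ and

$$\Phi_y(x)=\langle B(y),x-y\rangle+\frac\beta4\|x-y\|^2,\qquad D=\max\Big\{\|x_0-x^*\|,\frac{\sqrt2\,\|B(x^*)\|}\beta\Big\}.$$

**Lemma 3.4.** *For all $y\in\Omega$ and $n\ge1$,*

$$\frac{2\Gamma_n}\beta\Phi_y(x_n)+t_n^a\|z_n-y\|^2+\frac12\sum_{k=1}^nt_{k-1}^a\|\Delta_k\|^2\le t_0^a\|x_0-y\|^2.\tag{3.5}$$

*Consequently, the equation*

$$t_n^a\eta_n^2=t_0^a\|x_0-x^*\|^2-\frac{2\Gamma_n}\beta\Phi_{x^*}(x_n)\tag{3.6}$$

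*defines a number $\eta_n\ge0$, and*

$$\|z_n-x^*\|\le\eta_n\le D,\qquad\sum_{k=1}^nt_k^a\|\Delta_k\|^2\le\frac52t_n^a\eta_n^2.\tag{3.7}$$

*Proof.* Since $y\in T_k$, Lemma 2.1 gives

$$2\tau_k\langle B(z_{k-1}),z_k-y\rangle\le\|z_{k-1}-y\|^2-\|z_k-y\|^2-\|\Delta_k\|^2.$$

By (H1) and Young's inequality,

$$\begin{aligned}\langle B(z_{k-1}),z_k-y\rangle&\ge\langle B(y),z_k-y\rangle+\beta\|z_k-y\|^2-L\|\Delta_k\|\|z_k-y\|\\&\ge\Phi_y(z_k)+\frac\beta2\|z_k-y\|^2-\frac{L^2}\beta\|\Delta_k\|^2.\end{aligned}$$

We have $1+\beta\tau_k=t_k^a/t_{k-1}^a$, so the choice of $t_0$ gives $2\tau_kL^2/\beta\le1/2$. Combining the two estimates and multiplying by $t_{k-1}^a$ yields

$$\frac{2\lambda_k}\beta\Phi_y(z_k)+t_k^a\|z_k-y\|^2+\frac12t_{k-1}^a\|\Delta_k\|^2\le t_{k-1}^a\|z_{k-1}-y\|^2.$$

Summation, (3.3) and convexity of $\Phi_y$ prove (3.5).

Take $y=x^*$ in (3.5). Together with (3.2), this gives every remaining assertion except $\eta_n\le D$. For that one, note that $\Phi_{x^*}\ge-\|B(x^*)\|^2/\beta$. Hence the right side of (3.6) is at most $(t_0^a+\Gamma_n)D^2=t_n^aD^2$. ∎

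The next lemma bounds both the disagreement of each processor with the coordinator and its number of restarts.

**Lemma 3.5.** *For all $i\in I$ and $n\ge1$,*

$$\|x_n-\bar u_n^i\|\le\frac{3a\eta_n}n,\qquad\sum_{k=1}^nt_kc_k^i\le\frac{16D^2}{\rho^2}\,t_n^{2p+1}.\tag{3.8}$$

*Moreover, every point $v_l$ computed in Step 1 satisfies $\|v_l-x^*\|\le4D$.*

*Proof.* We omit the index $i$. Put $h_k=\lambda_k(w_k-u_k)$. The definitions give $e_k-h_k=\lambda_k\Delta_k$, and therefore

$$\|e_k\|^2-\|e_{k-1}\|^2=2\langle h_k,e_k-e_{k-1}\rangle+\lambda_k^2\|\Delta_k\|^2-\|h_k-e_{k-1}\|^2.$$

Since $z_k\in T_k^i$, we may take $y=z_k$ in (3.1). Dropping $\|b_k^i-z_k\|^2$ and multiplying by $\lambda_k^2$, we get

$$2\langle h_k,e_k-e_{k-1}\rangle+\frac{\lambda_k^2c_k\rho^2}{2m_k^2}\le\lambda_k^2\|\Delta_k\|^2+\frac{\|h_k\|^2}{m_k}.$$

Convexity of the squared norm gives

$$\frac{\|h_k\|^2}{m_k}\le\|h_k-e_{k-1}\|^2+\frac{\|e_{k-1}\|^2}{m_k-1}.$$

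Also $m_k/(m_k-1)\le t_k/t_{k-1}$, because $m_k\ge t_k$. Combining these relations and dividing by $t_k$, we find

$$\frac{\|e_k\|^2}{t_k}+\frac{\lambda_k^2c_k\rho^2}{2t_km_k^2}\le\frac{\|e_{k-1}\|^2}{t_{k-1}}+\frac{2\lambda_k^2}{t_k}\|\Delta_k\|^2.$$

For $k\le n$, (3.2) and $a\geq3$ give $\lambda_k^2/t_k\le a^2t_n^{a-3}t_k^a$. Summing and using (3.7), we obtain

$$\frac{\|e_n\|^2}{t_n}+\sum_{k=1}^n\frac{\lambda_k^2c_k\rho^2}{2t_km_k^2}\le5a^2t_n^{2a-3}\eta_n^2.\tag{3.9}$$

Thus $\|e_n\|\le3at_n^{a-1}\eta_n$. The first bound in (3.8) now follows from (3.2) and (3.3).

Next, (3.2) gives $\lambda_k\ge\frac45at_k^{a-1}$. Since $a=p+2$, this implies $\lambda_k^2/(2t_km_k^2)\ge\frac8{25}a^2t_k$. Inserting this into (3.9) proves the second bound.

Finally, $w_1=z_0$, and for $n\ge1$ we have $\|w_{n+1}-z_n\|=\|e_n\|/\lambda_{n+1}\le3D$. Hence all $z_n$ and $w_n$ lie in the closed ball of radius $4D$ about $x^*$. By Lemma 3.2(a) and convexity, so do all $v_l$ and $b_l$. ∎

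For $R>0$, define the restricted dual gap

$$G_i^R(x)=\sup\{\langle A_i(y),x-y\rangle:\ y\in C,\ \|y-x^*\|\le R\},$$

and put $M=\max_i\|A_i(x^*)\|$.

**Theorem 3.6.** *Under (H1) and (H2), Algorithm 1 has the following properties.*

*(a) Both $\{x_n\}$ and $\{z_n\}$ converge strongly to the solution $x^*$ of (1.1).*

*(b) For all $y\in\Omega$ and $n\ge1$,*

$$\langle B(y),x_n-y\rangle+\frac\beta4\|x_n-y\|^2\le\frac\beta2\Big(\frac{t_0}n\Big)^{p+2}\|x_0-y\|^2.$$

*(c) The first $n$ rounds use $n$ evaluations of $B$. Each processor makes at most $(1+16D^2/\rho^2)\,t_n^{4p}$ evaluations of its operator, and at most twice that number of projections onto $C$.*

*(d) Suppose that (H3) also holds, and let $R>0$. There is a constant $K$, depending only on $p,\rho,D,R,\gamma,M$, such that for all $i\in I$ and $n\ge1$,*

$$\operatorname{dist}(x_n,C)\le\frac{3aD}n+\frac K{n^p},\qquad G_i^R(x_n)\le\frac{3aD(M+\gamma R)}n+\frac K{n^p},\qquad r_i(x_n)\le\frac{9aD}n+\frac K{n^{p/2}}.$$

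*(e) Suppose that (H3) holds, that $p\ge4$, and that for some $\kappa>0$ and $q\ge1$,*

$$\operatorname{dist}(x,\Omega)^q\le\kappa\max_ir_i(x)\quad\text{whenever }\|x-x^*\|\le D.\tag{3.10}$$

*Then*

$$\|x_n-x^*\|+\|z_n-x^*\|\le K'n^{-1/(2q-1)},$$

*where $K'$ depends only on $p,\rho,t_0,D,\gamma,M,\kappa,q$.*

*Proof.* (a) Fix $i\in I$, $y\in C$ and $W\ge\|y-x^*\|+4D+\rho$. By Lemma 3.5, Lemma 3.2(b) applies with this $W$ to every $v_l$. Averaging over $l$ gives

$$\operatorname{dist}(u_k^i,C)\le\frac{2\rho}{m_k},\qquad\langle A_i(y),u_k^i-y\rangle\le2W\omega_i\Big(y,\frac{2W}{m_k}\Big)+\frac{4W}{m_k}\|A_i(y)\|.\tag{3.11}$$

Both right sides tend to zero. Since $\Gamma_n\to\infty$, it follows that

$$\operatorname{dist}(\bar u_n^i,C)\to0,\qquad\limsup_n\langle A_i(y),\bar u_n^i-y\rangle\le0.$$

By (3.8), the same holds with $x_n$ in place of $\bar u_n^i$. Lemma 2.3 then shows that every weak cluster point of $\{x_n\}$ belongs to $\Omega$.

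By (3.3) and (3.7), $\|x_n-x^*\|\le D$. As $x^*$ solves (1.1), we conclude that

$$\liminf_n\Phi_{x^*}(x_n)\ge\liminf_n\langle B(x^*),x_n-x^*\rangle\ge0.$$

Now (3.6) gives $\eta_n\to0$. Hence $z_n\to x^*$ by (3.7), and $x_n\to x^*$ by (3.3).

(b) This follows from (3.5), since $\Gamma_n\ge n^a$.

(c) In round $k$, processor $i$ passes through (F1) exactly $m_k+c_k^i$ times. Each pass uses $m_k^2$ evaluations and $m_k^2+1$ projections. By (3.8),

$$\sum_{k=1}^n(m_k+c_k^i)m_k^2\le nt_n^{3p}+t_n^{2p-1}\sum_{k=1}^nt_kc_k^i\le\Big(1+\frac{16D^2}{\rho^2}\Big)t_n^{4p}.$$

(d) Let $y$ and $W$ be as in (a). Under (H3) we have $\omega_i(y,r)\le\gamma r$ and $\|A_i(y)\|\le M+\gamma W$. By (3.2),

$$\frac1{\Gamma_n}\sum_{k=1}^n\frac{\lambda_k}{m_k}\le\frac{a\sum_{k=1}^nt_k}{nt_n^{p+1}}\le\frac a{n^p}.$$

Averaging (3.11) therefore yields

$$\operatorname{dist}(\bar u_n^i,C)\le\frac{2a\rho}{n^p},\qquad\langle A_i(y),\bar u_n^i-y\rangle\le\frac{4aW(M+2\gamma W)}{n^p}.\tag{3.12}$$

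Take $W=R+4D+\rho$, and note that $\|A_i(y)\|\le M+\gamma R$ when $\|y-x^*\|\le R$. The first two estimates follow from (3.8) and (3.12).

For the residual, put $u=P_C(\bar u_n^i)$ and $y=Q_i(u)$. Then $\|u-x^*\|\le4D$, so Lemma 2.4 gives $\|y-x^*\|\le6D$. Applying that lemma and (3.12) with $W=10D+\rho$, we obtain

$$\gamma r_i(u)^2\le\langle A_i(y),\bar u_n^i-y\rangle+\|A_i(y)\|\,\|u-\bar u_n^i\|\le\frac{6aW(M+2\gamma W)}{n^p}.$$

Since $r_i$ is $3$-Lipschitz, (3.8) and (3.12) give

$$r_i(x_n)\le\frac{9a\eta_n}n+\frac{6a\rho+\sqrt{6aW(2W+M/\gamma)}}{n^{p/2}}.\tag{3.13}$$

As $\eta_n\le D$, this proves (d).

(e) Let $\sigma_n=\operatorname{dist}(x_n,\Omega)$. By (1.1),

$$\langle B(x^*),x_n-x^*\rangle\ge\langle B(x^*),x_n-P_\Omega(x_n)\rangle\ge-\beta D\sigma_n.$$

Hence (3.6) and part (b) with $y=x^*$ imply

$$\max\Big\{\eta_n^2,\ \frac12\|x_n-x^*\|^2\Big\}\le\Big(\frac{t_0}n\Big)^aD^2+2D\sigma_n.\tag{3.14}$$

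Combine (3.10), (3.13) and (3.14). Since $p\ge4$, we get

$$\sigma_n^q\le K_1\Big(\frac{\sqrt{\sigma_n}}n+\frac1{n^2}\Big),$$

where $K_1$ depends only on the quantities listed in (e). Thus $\sigma_n^{q-1/2}\le2K_1/n$ or $\sigma_n^q\le2K_1/n^2$. Because $q\le2q-1$, both alternatives give $\sigma_n=O(n^{-2/(2q-1)})$. The assertion follows from (3.14) and (3.7). ∎

**Remark 3.7.** Parts (a)–(d) apply under the hypotheses of [11, Theorem 3.3], with (1.4) deleted. With $p=1$, the dual gaps at both levels, taken over bounded sets, are at most $\varepsilon$ after $O(1/\varepsilon)$ rounds and $O(\varepsilon^{-4})$ evaluations per processor. With $p=2$, the residuals are also at most $\varepsilon$ after $O(1/\varepsilon)$ rounds, at a cost of $O(\varepsilon^{-8})$ evaluations. The bound in (b) is one-sided: its left side can be negative, because $x_n$ need not lie in $\Omega$.

The choice $B(x)=x-x^g$ selects the common solution nearest to a given point $x^g$.

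**Corollary 3.8.** *Assume (H2), and run Algorithm 1 with $B(x)=x-x^g$, $p=2$ and $t_0=18$. Then $x_n\to P_\Omega(x^g)$ strongly. If (H3) also holds, then $\max_ir_i(x_n)=O(1/n)$.*

*Proof.* Here $\beta=L=1$ and $(19/18)^4<5/4$. By Lemma 2.1, $x^*=P_\Omega(x^g)$. Apply Theorem 3.6(a) and (d). ∎

## 4. WORST-CASE EXAMPLES

In this section $C=\mathbb H$, $x_0=0$ and $N=2$. Larger $N$ is covered by adding zero operators. Thus $M=0$ and $r_i(x)=\|A_i(x)\|/(2\gamma)$.

In a *linear span method*, every party initially holds only the zero vector. During a round, processor $i$ may form linear combinations of the vectors it holds and apply $A_i$ or $B$ to them, any finite number of times. All vectors are then shared, and the coordinator may form further linear combinations and apply $B$. The output is one of the vectors so obtained. Both (1.3) and Algorithm 1 are linear span methods, since projection onto a nonempty polyhedron adds a linear combination of its normals.

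We split a chain of coordinates between the processors, as in [4, 17]. On $\mathbb R^d$ define

$$(E\xi)_1=\xi_1,\qquad(E\xi)_j=\xi_j-\xi_{j-1}\quad(j\ge2).$$

Let $E_i$ keep the rows $j\equiv i\pmod2$ of $E$, with the other rows set to zero. Then $E=E_1+E_2$ and $\|E_i\|\le\sqrt2$. Put $\xi^*=(\delta,\dots,\delta)$. In each example, $V_k$ is the subspace on which all coordinates of index greater than $k$ vanish in every factor $\mathbb R^d$.

**Lemma 4.1.** *Suppose that $B(V_k)\subset V_k$ for all $k$, and that $A_i(V_k)\subset V_k$ whenever $k\equiv i\pmod2$. Then after $n\le d$ rounds, the output of any linear span method lies in $V_n$.*

*Proof.* If all vectors lie in $V_k$ at the start of a round, processor $i$ stays in whichever of $V_k,V_{k+1}$ has index congruent to $i$. The claim follows by induction. ∎

**Example 4.2** (The gap and residual rates are optimal). Let $\mathbb H=\mathbb R^d\times\mathbb R^d$, $d=n+1$, $\delta=d^{-1/2}$, $B=\mathrm{Id}$, and

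$$A_i(\xi,\zeta)=\big(E_i^T\zeta,\,-E_i(\xi-\xi^*)\big).$$

These operators are affine with skew linear parts, so they are monotone, and we may take $\gamma=\sqrt2$. Their only common zero is $x^*=(\xi^*,0)$, which has norm $1$. Lemma 4.1 applies.

For $x=(\xi,\zeta)\in V_n$, the entries of $E(\xi-\xi^*)$ sum to $-\delta$. Hence $\|E(\xi-\xi^*)\|\ge1/d$ and $\max_i\|A_i(x)\|\ge1/(\sqrt2d)$. Skewness gives $\langle A_i(y),x-y\rangle=\langle A_i(x),x^*-y\rangle$, so $G_i^R(x)=R\|A_i(x)\|$. After $n$ rounds, therefore,

$$\max_ir_i(x)\ge\frac1{4(n+1)},\qquad\max_iG_i^R(x)\ge\frac R{\sqrt2\,(n+1)}.$$

**Example 4.3** (The norm rate is optimal for $q=1$). Let $\mathbb H=\mathbb R^d\times\mathbb R$, $d=2n$ and $\delta=1/(d\sqrt{2d})$. Define

$$Z_i=\{(\xi,s):\|E_i(\xi-\xi^*)\|\le s\},\qquad A_i=\mathrm{Id}-P_{Z_i},\qquad B(\xi,s)=(\xi,s+1).$$

The operators $A_i$ are monotone with $\gamma=1$, and $\Omega=Z_1\cap Z_2$.

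The function $\|E_i(\xi-\xi^*)\|-s$ is $\sqrt3$-Lipschitz. Increasing $s$ by $\sqrt3\max_i\operatorname{dist}(x,Z_i)$ therefore moves any point $x$ into $\Omega$. So (3.10) holds with $q=1$ and $\kappa=4$.

On $\Omega$ we have $|\xi_j-\delta|\le\sqrt d\,\|E(\xi-\xi^*)\|\le\sqrt{2d}\,s$, which gives $\langle\xi^*,\xi-\xi^*\rangle+s\ge0$. Hence $x^*=(\xi^*,0)$ and $D\le2$.

If $k\equiv i\pmod2$, reversing the signs of all $\xi_j$ with $j>k$ preserves $Z_i$. This isometry commutes with $P_{Z_i}$, so $A_i(V_k)\subset V_k$. By Lemma 4.1, the output after $n$ rounds satisfies

$$\|x-x^*\|\ge\delta\sqrt n=\frac1{4n}.$$

The basic estimate for (1.3), namely [11, Lemma 3.2], uses pseudomonotonicity only through the condition

$$\langle A_i(x),x-y\rangle\ge0\qquad\forall x\in C,\ y\in\Omega.\tag{4.1}$$

The next example, a gated chain in the spirit of [6], shows that this condition does not suffice for the rate $1/n$.

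**Example 4.4** (Pseudomonotonicity cannot be replaced by (4.1)). Let $\mathbb H=\mathbb R^d$, $d=n+1$, $\delta=d^{-1/2}$ and $B=\mathrm{Id}$. With the convention $\xi_0=\delta$, define

$$(A_i(\xi))_j=-\min\{(\xi_{j-1})_+,(\delta-\xi_j)_+\}\qquad\text{for }j\equiv i\pmod2,$$

and let the other entries be zero. For each $i$ the entries depend on disjoint sets of coordinates, so we may take $\gamma=1$.

Induction on $j$ gives $\Omega=\{\xi:\xi_j\ge\delta\text{ for all }j\}$, so $x^*=\xi^*$. Condition (4.1) holds because the $j$-th entry is nonpositive and vanishes unless $\xi_j<\delta$. Lemma 4.1 applies.

For $\xi\in V_n$, take the first $j\ge1$ with $\xi_j<\delta/2$. The $j$-th entry of the corresponding $A_i(\xi)$ has absolute value at least $\delta/2$. Whatever the amount of local work, the output after $n$ rounds thus satisfies

$$\max_ir_i(\xi)\ge\frac1{4\sqrt{n+1}}.$$

**Example 4.5** (Comparison with (1.3)). Let $\mathbb H=\mathbb R^d\times\mathbb R$, $d=k+1$, $\delta=d^{-1/2}$, $B=\mathrm{Id}$, and

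$$A_1(\xi,s)=\big(E(\xi-\xi^*),\,s-\xi_d+\delta\big),\qquad A_2(\xi,s)=(0,s).$$

The linear part of $A_1$ is the identity minus a shift. Both operators are therefore monotone, we may take $\gamma=2$, and $x^*=(\xi^*,0)$.

We have $A_1(V_j)\subset V_{j+1}$, while $A_2$ and $B$ preserve $V_j$. After $k$ evaluations of $A_1$, the output of a linear span method has $\xi_d=0$. Hence

$$\max_ir_i(\xi,s)\ge\frac14\max\{|s+\delta|,|s|\}\ge\frac1{8\sqrt{k+1}}.$$

For $n$ iterations of (1.3) we have $k=2n$, whatever the parameters. More generally, no linear span method with a bounded number of evaluations per round has a dimension-free residual rate $O(1/n)$.

## CONCLUSION

For a strongly monotone Lipschitz upper level and a consistent system of continuous pseudomonotone operators on $\mathbb H$, Algorithm 1 converges strongly without any weak continuity assumption. For Lipschitz operators, it reaches lower-level accuracy $\varepsilon$ in $O(1/\varepsilon)$ rounds with polynomial local work. For $N\ge2$, this dimension-free order is optimal among linear span methods. We have not determined the least local work compatible with this number of rounds, or whether the exponent in Theorem 3.6(e) is optimal for $q>1$.
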